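# MINIMIZING THE WORST-CASE BIAS OF Q-LEARNING TARGETS WITH A RANDOM SELECTION–EVALUATION OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The overlap estimator selects an action with $N$ of $M$ Q-functions and evaluates it with all $M$. The overlap that removes its bias depends on the unknown action values. We ask how much bias can be removed without knowing them, and find that the overlap should be drawn at random. Let $w$ be the worst-case bias of the maximum estimator under Gaussian errors. Over all action counts, action values and error covariances, the best fixed overlap guarantees absolute bias $w/\sqrt2$, whereas the best data-independent random overlap guarantees $w/\sqrt3$. The optimal distribution is explicit, unique and free of tuning parameters. With many independent actions, the best data-dependent controller improves this only to $w/2$. Randomization also restores contractivity: we characterize the overlap distributions whose expected Bellman operator is always a contraction. The bias-optimal distribution is one of them, while every fixed partial overlap admits multiple fixed points.

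## 1 INTRODUCTION

Q-learning (Watkins & Dayan, 1992) bootstraps from the largest of several noisy action values, which biases its target upward. Double Q-learning (van Hasselt, 2010) evaluates the selected action independently, which biases the target downward. Anonymous (2027) connects the two regimes with the *overlap estimator* (OE), in which $N$ of the $M$ evaluating Q-functions also select the action. For two Gaussian actions, that paper proves that the bias increases with $N$ and vanishes at a point governed by the signal-to-noise ratio. Its algorithm, Selective-Overlap Q-learning (SOQ), sets $N$ from an observable proxy, the signal coverage ratio (SCR).

This leaves open what any rule for choosing $N$ can guarantee. Because the bias is monotone in $N$, mixing a small overlap with a large one might seem no better than using an intermediate one. The following example shows otherwise.

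**Example 1.** *Take $M=8$ and many actions with independent, equal-variance Gaussian errors, and measure bias in units of $w$. A selector of size $N$ overestimates by $\sqrt{N/8}$ when all actions are tied. It underestimates by nearly $\sqrt{8/N}-\sqrt{N/8}$ when one action leads by slightly less than $\sqrt{8/N}$. The last column draws $N=1,\dots,6$ with probabilities approximately $(0.247,0.137,0.138,0.162,0.215,0.101)$.*

| | $N=3$ | $N=4$ | $N=5$ | $N=8$ | random $N$ |
|---|---|---|---|---|---|
| worst overestimation | 0.612 | 0.707 | 0.791 | 1 | **0.612** |
| worst underestimation | 1.021 | 0.707 | 0.474 | 0 | **0.612** |

All selector sizes overestimate most on the same problem, but they underestimate most on different problems. A random size exploits this difference.

In this paper, we describe all possible curves of bias against overlap, for any number of correlated actions. We use this description to find the best fixed and random rules, and we compare them with the best adaptive rule.

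| rule for the overlap | full | best fixed | best random | best adaptive |
|---|---|---|---|---|
| worst absolute bias $/\,w$ | $1$ | $1/\sqrt2$ | $1/\sqrt3$ | $1/2$ |

The first three guarantees are non-asymptotic and hold for every covariance. The last is a limit for many independent actions. The constant $1/\sqrt3$ is attained with two Q-functions if the selector may weight them, and we also give the exact constant for unweighted subsets at every $M$. In contrast, the SCR controller has no guarantee that is uniform in $M$.

## 2 Related Works

The largest of several normal means has no unbiased estimator (Blumenthal & Cohen, 1968). Van Hasselt (2013) studies the biases of the maximum and cross-validation estimators, and Viakhirev et al. (2026) give sharp variance-based bounds for both. Intermediate estimators include the weighted estimator of D'Eramo et al. (2016), whose bias is known to lie between those of the double and maximum estimators, and the constructions of Waltz & Okhrin (2022) and Li et al. (2026). Berman et al. (2026) compare many corrections by simulation. The closest work is Anonymous (2027), whose bias formula covers a fixed overlap and two independent, equal-variance actions.

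Reducing bias can destroy contractivity. Multiple fixed points are known for Boltzmann backups (Asadi & Littman, 2017) and for noisy double Q-learning (Ren et al., 2021). The non-expansive mellowmax operator of Asadi & Littman is the average of Boltzmann operators over a uniform inverse temperature. Our Equation (3) is the Gaussian form of this thermodynamic-integration identity.

Several of our tools are standard. Subsampling Gaussian data is equivalent to adding Gaussian noise (Rasines & Young, 2023), and the gradient of an expected perturbed maximum is the vector of selection probabilities (Abernethy et al., 2014). Randomizing a threshold to equalize an adversary's options is familiar from online algorithms (Karlin et al., 1994). To our knowledge, the description of overlap bias curves, the optimal overlap distributions, and the exact criterion for contractivity are new.

## 3 Theoretical Analysis of Random Overlap

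### 3.1 Overlap Estimator and Bias Characterization

There are $K\ge2$ actions and $M\ge2$ Q-functions, whose values $X^1,\dots,X^M\in\mathbb R^K$ are i.i.d. $\mathcal N(\mu,\Sigma)$. We assume $\operatorname{Var}(X^1_a-X^1_{a'})>0$ for $a\ne a'$, so ties have probability zero. Write $\max x=\max_a x_a$, let $\bar X$ be the ensemble mean, and put

$$\mu^*=\max\mu,\qquad Z\sim\mathcal N(0,\Sigma/M),\qquad w=\mathbb E\max Z>0 .$$

The maximum estimator $\max\bar X$ has bias in $[0,w]$, and its bias equals $w$ when all action values agree.

OE selects $\hat a=\arg\max\bar X_{\mathcal I}$, where $\bar X_{\mathcal I}$ is the mean over a uniform subset of size $N$, and it returns $\bar X_{\hat a}$. For $N<M$, the vector $D=\sqrt{N/(M-N)}\,(\bar X_{\mathcal I}-\bar X)$ is distributed as $Z$ and is independent of $\bar X$. With $\rho=\sqrt{N/M}$,

$$\hat a=\arg\max\big(\rho\bar X+\sqrt{1-\rho^2}\,D\big).\tag{1}$$

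Equation (1) defines a *fractional overlap* $\rho^2$ for every $\rho\in(0,1]$. To implement it, take $D=\sum_i\lambda_iX^i$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_i^2=1/M$. For $M=2$, this is $D=(X^1-X^2)/2$. No knowledge of $\Sigma$ is needed. We call

$$\beta=\rho/\sqrt{1-\rho^2}\in(0,\infty]$$

the *inverse temperature*, since $\hat a=\arg\max(\beta\bar X+D)$ for $\rho<1$. Let $b(\rho)=\mathbb E\bar X_{\hat a}-\mu^*$ be the bias.

**Lemma 1.** *(Proof in Appendix A.1.) For every $(K,\mu,\Sigma)$ there is a random variable $T\in(0,\infty]$ such that*

$$\frac{b(\rho)}{w}=\mathbb E\Big[\Big(\rho-\frac1T\Big)\mathbf 1\{\rho<T\}\Big]\qquad\text{for all }\rho\in(0,1].\tag{2}$$

*In particular, $b$ is nondecreasing. Conversely, for every $T\in(0,\infty]$, there is a sequence of problems with independent, equal-variance errors along which $b(\rho)/w$ converges to the right side of (2) whenever $\Pr(T=\rho)=0$.*

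A constant $T=t$ describes one action that leads a large crowd by $w/t$. The selector finds it when $\rho>t$ and misses it when $\rho<t$. Lemma 1 says that every bias curve is a mixture of these.

### 3.2 Minimax Characterization of the Overlap Distribution

Draw $\rho$ from a distribution $\nu$ on $(0,1]$, independently of the data. The bias is $b(\nu)=\int b\,d\nu$. Define

$$B^+(\nu)=\sup_{K,\mu,\Sigma}\frac{b(\nu)}{w},\qquad B^-(\nu)=\sup_{K,\mu,\Sigma}\frac{-b(\nu)}{w},\qquad B=\max\{B^+,B^-\}.$$

The proofs show that both suprema are approached with independent, equal-variance errors as $K\to\infty$.

**Theorem 1 (Fixed and random overlap).** *(Proof in Appendix A.2.)*

1. *A fixed $\rho$ has $B^+=\rho$ and $B^-=1/\rho-\rho$. The best fixed overlap is therefore one half, with $B=1/\sqrt2$.*
2. *Let $u>0$. If $B^-(\nu)\le u$, then $B^+(\nu)\ge\sqrt{1+u^2}-u$. Exactly one such distribution attains equality, namely the one with $\beta\sim\mathrm{Uniform}(0,1/u)$. It has $B^-=u$.*
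3. *Every $\nu$ has $B(\nu)\ge1/\sqrt3$, with equality if and only if $\beta\sim\mathrm{Uniform}(0,\sqrt3)$.*

The randomization can be averaged out. The piecewise linear function $\beta\mapsto\max(\beta\bar X+D)$ has derivative $\bar X_{\hat a}$ almost everywhere, so

$$u\int_0^{1/u}\bar X_{\hat a}\,d\beta=\max(\bar X+uD)-u\max D.\tag{3}$$

Averaging over $D$ as well gives a function of $\bar X$ whose gradient is a probability vector. By the Gaussian Poincaré inequality, its variance is at most $\max_a\operatorname{Var}\bar X_a$, the usual bound for the maximum estimator.

Averaging the half-overlap estimator over $D$ gives the weighted estimator of D'Eramo et al. (2016) with known variances. Tied action values attain $B^+$ for every $(K,\Sigma)$. Thus the weighted estimator has worst-case absolute bias exactly $w/\sqrt2$, and (3) with $u=1/\sqrt3$ lowers this to exactly $w/\sqrt3$, for each $(K,\Sigma)$.

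We next allow only subsets, as in SOQ. For $1\le k\le M$, put

$$\rho_k=\sqrt{k/M},\qquad d_k=\frac1{\rho_k}-\rho_k,\qquad \Pi_k=\prod_{j=1}^{k-1}\frac{M-\sqrt{j(j+1)}}{M-j}.$$

**Theorem 2 (Random subset size).** *(Proof in Appendix A.3.) The minimum of $B$ over distributions of $N\in\{1,\dots,M\}$ is*

$$c_M=\max_{1\le k\le M}\frac{\rho_k}{2-\Pi_k}.$$

*It is attained by $\Pr(N\le k)=\min\{1,c_M\Pi_k/d_k\}$ for $k<M$. Moreover, $1/\sqrt3\le c_M\le1/\sqrt3+1/\sqrt M$.*

For example, $c_4\approx0.650$, $c_8\approx0.612$ and $c_{16}\approx0.595$. For large $M$, the guarantee extends beyond Gaussian errors.

**Proposition 1.** *(Proof in Appendix A.4.) Let the $X^i$ be i.i.d. with any distribution of mean $\mu$ and covariance $\Sigma$, and break ties by index. Define $Z$ and $w$ as before, and let $\kappa=\mathbb E\|X^1-\mu\|_\infty^3+\mathbb E\|\sqrt M Z\|_\infty^3$. Suppose that*

$$M^{-1/2}\le\delta\le\tfrac12,\qquad 3\big(\kappa M^{-2}\log^2K\big)^{1/3}\le\delta^5w .$$

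*Draw $\beta\sim\mathrm{Uniform}(0,\sqrt3)$ and set $N=\lceil M\max\{\delta^2,\beta^2/(1+\beta^2)\}\rceil$. Then OE has absolute bias at most $(1/\sqrt3+5\delta)w$ for every $\mu$.*

For a fixed error distribution with finite third moments, the hypotheses allow $\delta\to0$ as $M\to\infty$.

### 3.3 Adaptive Overlap and Selective-Overlap Q-learning

An *adaptive controller* chooses $N\in\{1,\dots,M\}$ from the data and its own randomization, and then draws a uniform subset of that size.

**Theorem 3 (Adaptive overlap).** *(Proof in Appendix A.5.) Fix $M$ and a known covariance $\Sigma=\sigma^2I$. Then*

$$\lim_{K\to\infty}\ \inf_{\text{controllers}}\ \sup_\mu\frac{|\mathrm{Bias}|}{w}=\max\Big\{\frac12,\frac1{\sqrt M}\Big\}.$$

SOQ uses the controller $N=\mathrm{clip}_{[1,M]}(\mathrm{round}[M(1-2\hat c)])$, where $\bar a=\arg\max\bar X$ and

$$\hat c=\frac1{(K-1)M^2}\sum_{a\ne\bar a}\sum_{i,k=1}^M\mathbf 1\{X^k_a>X^i_{\bar a}\}.$$

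**Proposition 2.** *(Proof in Appendix A.6.) Let $\Sigma=I$ and use the SCR controller.*

1. *If $M$ is fixed, $\mu=0$ and $K\to\infty$, then $\mathrm{Bias}/w\to1$.*
2. *If $K=2$, $\mu_1-\mu_2=M^{-1/3}$ and $M\to\infty$, then $M^{1/3}\,\mathrm{Bias}\to-\Phi(-(4\pi)^{-1/4})\approx-0.298$, where $\Phi$ is the standard normal distribution function.*

In the first regime, the controller removes a vanishing fraction of the maximization bias. In the second, $w=1/\sqrt{\pi M}$, so its absolute bias exceeds $w$ by a factor of order $M^{1/6}$.

### 3.4 Bellman-Target Bias and Contractivity

Consider a finite MDP with mean rewards $R$, discount $\gamma<1$ and termination indicator $\tau$. Suppose that the Q-functions at state $s$ equal $q(s,\cdot)$ plus fresh independent $\mathcal N(0,\Sigma_s)$ errors. Let $v_s(x)$ be the expectation of OE under $\nu$ when the mean vector is $x$. The expected target is

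$$(\mathcal T_\nu q)(s,a)=R(s,a)+\gamma\,\mathbb E\big[(1-\tau)\,v_{s'}(q(s',\cdot))\mid s,a\big].$$

Iterating $\mathcal T_\nu$ gives a mean-operator recursion of the kind considered in Proposition 3 of Anonymous (2027).

**Theorem 4 (Contractive overlap distributions).** *(Proof in Appendix B.1.) The following are equivalent.*

1. *Apart from a possible atom at $\infty$, the distribution of $\beta$ has a nonincreasing density on $(0,\infty)$.*
2. *$\mathcal T_\nu$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ for every MDP and all error covariances.*
3. *$\mathcal T_\nu$ has a unique fixed point in every single-state MDP with independent, equal-variance errors.*

Every fixed partial overlap fails condition 1. So does every data-independent distribution of subset sizes other than $N\equiv M$. All the optimal distributions in parts 2 and 3 of Theorem 1 satisfy it.

**Proposition 3.** *(Proof in Appendix B.2.) Let $\bar w$ be the largest value of $w$ over states. Every limit point $q$ of the iterates of $\mathcal T_\nu$ satisfies, coordinatewise,*

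$$-\frac{\gamma\bar w}{1-\gamma}B^-(\nu)\le q-Q^\star\le\frac{\gamma\bar w}{1-\gamma}B^+(\nu),$$

*and neither constant can be improved.*

Hence $\beta\sim\mathrm{Uniform}(0,\sqrt3)$ gives geometric convergence to a unique fixed point within $\gamma\bar w/(\sqrt3(1-\gamma))$ of $Q^\star$. Every other overlap distribution has a larger worst-case error.

## 4 Limitations

Our optimality statements concern overlap estimators and the worst case over $K$. A rule tuned to a given small $K$ may do better, and the shifted maximum $\max\bar X-w/2$, which lies outside this class, has absolute bias at most $w/2$. The fractional rule also pays for its guarantee on easy problems: by (3), its bias tends to $-w/\sqrt3$ as the best action's lead grows. Section 3.4 treats the expected recursion with fresh errors and does not model errors that become correlated through training. We report no experiments, and Proposition 2 does not contradict the empirical results for SOQ.

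## 5 Conclusion

We characterized the bias curves of the overlap estimator and determined what fixed, random and adaptive overlaps can guarantee. Among data-independent rules, a uniformly distributed inverse temperature is the unique minimax choice. It reduces the worst-case bias from $w$ to $w/\sqrt3$ without tuning, and it makes the expected Bellman operator a contraction.

## A Proofs for the Random-Overlap Analysis

Unless stated otherwise, we translate the action values so that $\mu^*=0$. We use two standard facts.

- The maximum of $n$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\log n}$ and variance at most $1$.
- If differentiable convex functions converge pointwise on an open interval, their derivatives converge wherever the limit is differentiable.

### A.1 Proof of Lemma 1

**A convex potential.** Put $\xi=\bar X-\mu$ and

$$Y=\rho\xi+\sqrt{1-\rho^2}D,\qquad Y'=\sqrt{1-\rho^2}\,\xi-\rho D.$$

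These are independent copies of $Z$, and

$$\hat a=\arg\max(\rho\mu+Y),\qquad \bar X_{\hat a}=\mu_{\hat a}+\rho Y_{\hat a}+\sqrt{1-\rho^2}\,Y'_{\hat a}.\tag{4}$$

Let $\psi(\rho)=\mathbb E\max(\rho\mu+Z)$ for $\rho\ge0$. This function is convex, nonincreasing and nonnegative, with $\psi(0)=w$. The maximizer is almost surely unique, so $\psi$ is continuously differentiable and $\psi'(\rho)=\mathbb E\mu_{\hat a}$. Hence $\mathbb EY_{\hat a}=\psi-\rho\psi'$. Since $\mathbb EY'_{\hat a}=0$,

$$b=\mathcal L\psi,\qquad\text{where }(\mathcal Lf)(\rho)=\rho f(\rho)+(1-\rho^2)f'(\rho).\tag{5}$$

For subsets, this is a form of decomposition (12) in Anonymous (2027). It gives $|b|\le w+\|\mu\|_\infty$.

**The mixture.** Since $\psi$ is convex, nonincreasing and bounded below, $\psi'(\infty)=0$ and

$$\psi(\rho)=\psi(\infty)+\int_0^\infty(t-\rho)_+\,d\psi'(t).$$

Set $\Pr(T\in dt)=t\,d\psi'(t)/w$ and $\Pr(T=\infty)=\psi(\infty)/w$. Evaluating the display at $\rho=0$ shows that the total mass is one. Then

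$$\psi(\rho)=w\,\mathbb E(1-\rho/T)_+,\qquad \psi'(\rho)=-w\,\mathbb E\big[T^{-1}\mathbf 1\{\rho<T\}\big].$$

Substitution into (5) gives (2). For $T>1$, the integrand of (2) is increasing on $(0,1]$. For $T\le1$, it is increasing and negative before $T$, and zero afterward. Thus $b$ is nondecreasing.

**A family of extremal problems.** Take finitely many lines $g_j-\theta_j\rho$ with $g_j\in[0,1]$, $\theta_j\ge0$, $\max_jg_j=1$ and $\min_j\theta_j=0$. Let $f$ be their pointwise maximum. Put $L=\sqrt{2\log n}$, let $Z$ have identity covariance, and give group $j$ exactly $\lceil n^{g_j^2}\rceil$ actions of value $-\theta_jL$.

The maximum of $Z$ over group $j$, divided by $L$, converges in mean to $g_j$. Therefore $w/L\to1$ and $\psi/w\to f$. Derivatives converge away from the kinks of $f$, and $b/w$ is uniformly bounded. Consequently,

$$\frac{b(\nu)}{w}\longrightarrow\int\mathcal Lf\,d\nu\qquad\text{if $\nu$ has no atom at a kink of }f.\tag{6}$$

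**The converse.** Given $T$, let $f(\rho)=\mathbb E(1-\rho/T)_+$. Let $f_m$ be the maximum of the lines $0$ and $1-m\rho$ and of supporting lines to $f$ at $1/m,2/m,\dots,2$. These lines have the form required above, and $f_m\to f$ on $(0,2)$. A diagonal sequence of extremal problems therefore has $\psi/w\to f$ on $(0,2)$. The function $f$ is differentiable away from the atoms of $T$, so (5) completes the proof. ∎

### A.2 Proof of Theorem 1

**The two worst cases.** Let $F(t)=\nu((0,t])$ and $J(t)=\int_0^tF$. For $0<t\le1$, define

$$H(t)=\int_{(0,t]}\Big(\frac1t-\rho\Big)\nu(d\rho)=\Big(\frac1t-t\Big)F(t)+J(t).$$

We claim that

$$B^+(\nu)=\int\rho\,d\nu=1-J(1),\qquad B^-(\nu)=\sup_{0<t\le1}H(t).\tag{7}$$

Equation (2) gives $b(\rho)\le\rho w$, with equality at $\mu=0$. This proves the first formula.

For the second, condition on $T=t$ in (2). The contribution to $-b(\nu)/w$ is at most $H(t)$ if $t\le1$, and at most $H(1)$ if $t>1$. Conversely, (6) with $f(\rho)=(1-\rho/t)_+$ gives $B^-\ge H(t)$ at every non-atom $t$ of $\nu$. These points are dense, $H$ is right-continuous on $(0,1)$, and $H(t)\to H(1)$ as $t\uparrow1$. This proves (7). Applying it to a point mass proves part 1.

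**The lower bound.** Suppose that $H\le u$. For almost every $t\in(0,1)$,

$$\frac{d}{dt}\,\frac{u-J(t)}{\sqrt{1-t^2}}=\frac{t\,(u-H(t))}{(1-t^2)^{3/2}}\ge0 .\tag{8}$$

Since $J$ is Lipschitz and $J(0)=0$, integration gives $J(t)\le u(1-\sqrt{1-t^2})$. Put $t_u=1/\sqrt{1+u^2}$. Using $F\le1$,

$$B^+=1-J(1)\ \ge\ t_u-J(t_u)\ \ge\ \sqrt{1+u^2}-u .$$

**Equality.** Equality forces $F=1$ on $(t_u,1]$. It also forces (8) to vanish almost everywhere on $(0,t_u)$, so $F(t)=ut/\sqrt{1-t^2}$ there. This says exactly that $\beta\sim\mathrm{Uniform}(0,1/u)$.

For this distribution, both inequalities above are equalities. Moreover, $H=u$ on $(0,t_u]$, and $H(t)=1/t-B^+$ decreases afterward. Hence $B^-=u$, which proves part 2. Part 3 follows by taking $u=1/\sqrt3$, for which $\sqrt{1+u^2}-u=u$. ∎

### A.3 Proof of Theorem 2

Write $F_k=F(\rho_k)$, $J_k=J(\rho_k)$ and $h_k=\rho_{k+1}-\rho_k$. Then $J_1=0$, and for $k<M$,

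$$J_{k+1}=J_k+h_kF_k,\qquad \Pi_{k+1}=\Pi_k(1-h_k/d_k)>0 .$$

The function $H$ is nonincreasing between grid points. By (7), $B^-\le u$ is therefore equivalent to $d_kF_k+J_k\le u$ for all $k$.

**The lower bound.** These constraints give $u-J_{k+1}\ge(u-J_k)(1-h_k/d_k)$, and hence $J_k\le u(1-\Pi_k)$. It follows that

$$B^+\ge\rho_k-J_k\ge\rho_k-u(1-\Pi_k).$$

If $B^+\le u$ also holds, then $u\ge\rho_k/(2-\Pi_k)$ for every $k$.

**Attainment.** Since $d_k-h_k=1/\rho_k-\rho_{k+1}>d_{k+1}$, the sequence $\Pi_k/d_k$ increases. The stated $F_k$, with $F_M=1$, thus define a distribution. Let $m$ be the first index with $F_m=1$. Induction gives $J_k=c_M(1-\Pi_k)$ for $k\le m$. Hence $H(\rho_k)\le c_M$ for $k\le m$, and $H$ decreases after $\rho_m$. Finally,

$$B^+=\rho_m-J_m=\rho_m-c_M(1-\Pi_m)\le c_M .$$

**The bounds on $c_M$.** Theorem 1 gives the lower bound. For the upper bound, draw $\rho$ from the optimal fractional distribution and round it up to the grid. By monotonicity of $b$, this does not increase $B^-$. By (7), it increases $B^+$ by at most $1/\sqrt M$. ∎

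### A.4 Proof of Proposition 1

**Gaussian replacement.** We use the Lindeberg method with a smoothed maximum, as in Chatterjee (2005). Fix $N$ with $\rho=\sqrt{N/M}\ge\delta$, and define

$$\Psi(t)=\mathbb E\max\Big(t\mu+\frac1{\sqrt{NM}}\sum_{i=1}^N(X^i-\mu)\Big).$$

The function $\lambda^{-1}\log\sum_ae^{\lambda x_a}$ exceeds $\max x$ by an amount in $[0,(\log K)/\lambda]$. Its third derivative in direction $y$ is $\lambda^2$ times a third central moment of the coordinates of $y$, so its absolute value is at most $8\lambda^2\|y\|_\infty^3$.

Replace the $N$ unscaled summands, one at a time, by Gaussians with the same first two moments. By Taylor's theorem, the expected maximum changes by at most $(\log K)/\lambda+\frac43\lambda^2M\kappa$, whatever the deterministic shift. Choose $\lambda=(\log K/(M\kappa))^{1/3}$ and divide by $\sqrt{NM}=M\rho$. This gives

$$|\Psi(t)-\psi(t)|\le\delta^5w/\rho\qquad\text{for all }t\ge0.$$

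**Comparison of biases.** The unused samples are independent of $\hat a$, so the bias is

$$\tilde b=\rho\Psi(\rho)+(1-\rho^2)\mathbb E\mu_{\hat a}\le(\rho+\delta^5)w .$$

For a lower bound, put $t=(1-\delta^2)\rho$. Since $\mathbb E\mu_{\hat a}$ is a subgradient of $\Psi$ at $\rho$,

$$\mathbb E\mu_{\hat a}\ge\frac{\Psi(\rho)-\Psi(t)}{\delta^2\rho}\ge\psi'(t)-2\delta w .$$

Let $b^\circ$ be the Gaussian bias curve for the mean vector $(1-\delta^2)\mu$. By (5),

$$b^\circ(\rho)=\rho\psi(t)+(1-\rho^2)(1-\delta^2)\psi'(t).$$

Convexity gives $\psi(\rho)\ge\psi(t)+\delta^2\rho\psi'(t)$ and $\psi'(t)\ge-w/t\ge-2w/\delta$. Hence

$$\tilde b\ \ge\ \rho\psi(\rho)+(1-\rho^2)\psi'(t)-3\delta w\ \ge\ b^\circ(\rho)+\delta^2\psi'(t)-3\delta w\ \ge\ b^\circ(\rho)-5\delta w .$$

**Averaging.** Let $\rho_0=\beta/\sqrt{1+\beta^2}$. The stated choice of $N$ satisfies $\max\{\delta,\rho_0\}\le\rho\le\rho_0+2\delta$. Since $b^\circ$ is nondecreasing,

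$$b^\circ(\rho_0)-5\delta w\le\tilde b\le(\rho_0+3\delta)w.$$

Average over $\beta$ and apply Theorem 1. ∎

### A.5 Proof of Theorem 3

Rescale so that $Z\sim\mathcal N(0,I)$, and put $L=\sqrt{2\log K}\sim w$. In (4), each of $|\max Y-w|$, $|\max\xi-w|$ and $|Y'_{\hat a}|$ has expectation at most $1$.

**A controller.** Let $V_1$ be the output for $N=1$, and let $m(\bar X)=\mathbb E[V_1\mid\bar X]\le\max\bar X$. The function $m$ does not depend on $\mu$. Randomize between $N=1$ and $N=M$, with probabilities depending on $\bar X$, so that the conditional mean of the output is

$$\max\{m(\bar X),\ \max\bar X-w/2\}.$$

The bias is at least $-w/2$. By Jensen's inequality and (4), it is at most

$$\mathbb E\max\{\rho_1\max Y+|Y'_{\hat a}|,\ \max\xi-w/2\}\le\max\{\rho_1,\tfrac12\}\,w+3 .$$

**The lower bound $1/\sqrt M$.** Take $\mu=0$. By (4), the output associated with a fixed subset of size $k$ differs from $\rho_kw$ by at most $2$ in mean absolute value. Every controller returns one of fewer than $2^M$ such outputs. Its bias is therefore at least $\rho_1w-2^{M+1}$.

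**The lower bound $1/2$.** This is the classical truncated second-moment argument for sparse detection (see Ingster & Suslina, 2003). Fix $\theta\in(1/2,1)$. Let $P_0$ be the law of the data at $\mu=0$. Let $P_1$ be the uniform mixture of the laws at $\mu=\theta Le_a$, for which $\mu^*=\theta L$. The likelihood ratio is

$$\Lambda=\frac1K\sum_a\exp\big(\theta L\bar X_a-\theta^2L^2/2\big).$$

Let $\Lambda'\le\Lambda$ retain only the terms with $\bar X_a\le L$. Under $P_0$, its mean is $\Phi((1-\theta)L)\to1$, and

$$\operatorname{Var}\Lambda'\le K^{-1}e^{\theta^2L^2}\Phi((1-2\theta)L)\le e^{-(1-\theta)^2L^2}\to0 .$$

Since $\mathbb E_0\Lambda=1$, it follows that $\mathbb E_0|\Lambda-1|\to0$.

Any controller's output $V$ satisfies $|V|\le\|\bar X\|_\infty$, so its second moment is $O(L^2)$ under both laws. By Cauchy–Schwarz,

$$|\mathbb E_1V-\mathbb E_0V|\le(\mathbb E_0V^2+\mathbb E_1V^2)^{1/2}(\mathbb E_0|\Lambda-1|)^{1/2}=o(L).$$

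The targets differ by $\theta L$. Hence some $\mu$ has absolute bias at least $(\theta/2-o(1))L$. Let $\theta\uparrow1$. ∎

### A.6 Proof of Proposition 2

**Many tied actions.** The residuals $X^i-\bar X$ are independent of $\bar X$, so the distribution of $(X^i_{\bar a}-\bar X_{\bar a})_{i\le M}$ does not depend on $K$. Since $\bar X_{\bar a}\to\infty$ in probability, $\min_iX^i_{\bar a}\to\infty$ in probability as well.

When this minimum exceeds $A$, the statistic $\hat c$ is at most twice the fraction of all $KM$ entries that exceed $A$. That fraction has mean $1-\Phi(A)$. Since $A$ is arbitrary, $\hat c\to0$ in probability, and so $\Pr(N=M)\to1$. The output differs from $\max\bar X$ by at most $2\|\bar X\|_\infty\mathbf 1\{N<M\}$. By Cauchy–Schwarz, this has mean $o(w)$.

**Two actions.** Put $\Delta=M^{-1/3}$. With probability tending to one, $\bar a=1$, in which case $\hat c$ equals

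$$C=M^{-2}\sum_{i,k}\mathbf 1\{X^k_2>X^i_1\}.$$

We have $\mathbb EC=\Phi(-\Delta/\sqrt2)$. Changing one of the $2M$ entries changes $C$ by at most $1/M$, so $\operatorname{Var}C=O(1/M)$ by the Efron–Stein inequality. Thus $1-2\hat c=(1+o_P(1))\Delta/\sqrt\pi$, and $N/n_0\to1$ in probability for $n_0=\lceil M^{2/3}/\sqrt\pi\rceil$.

A uniformly random relabeling of the Q-functions changes neither $N$, nor $\bar X$, nor the law of the data. We may therefore take $\mathcal I=\{1,\dots,N\}$. Let $S_n=\sum_{i\le n}(X^i_1-X^i_2)$. Kolmogorov's maximal inequality, together with $\Delta=O(n_0^{-1/2})$, gives $S_N-S_{n_0}=o_P(\sqrt{n_0})$. Since $S_{n_0}\sim\mathcal N(n_0\Delta,2n_0)$,

$$\Pr(\hat a=2)=\Pr(S_N<0)\to\Phi\big(-(4\pi)^{-1/4}\big).$$

Finally, $\mathrm{Bias}=-\Delta\Pr(\hat a=2)+\mathbb E\xi_{\hat a}$, and $|\mathbb E\xi_{\hat a}|\le\mathbb E|\xi_1|+\mathbb E|\xi_2|=O(M^{-1/2})$. ∎

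## B Contractivity and Propagation of Bellman-Target Bias

In this appendix, mean vectors are not normalized. We use the identity $v(x+c\mathbf 1)=v(x)+c$.

### B.1 Proof of Theorem 4

**Condition 1 implies condition 2.** By Khinchine's representation, a nonincreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,1/u)$. For one such interval, (3) gives

$$v(x)=\mathbb E\max\big(x+\sqrt{1+u^2}\,Z\big)-uw .$$

The case $u=0$ covers the atom at $\infty$. These functions are $1$-Lipschitz in $\|\cdot\|_\infty$, and so is any mixture of them. Hence $\mathcal T_\nu$ is a $\gamma$-contraction.

**Condition 2 implies condition 3.** This is Banach's fixed-point theorem.

**Condition 3 forces $v$ to be monotone.** Let $Z$ have identity covariance, and suppose that $v$ is not coordinatewise nondecreasing. Then $v(x-\eta e_a)>v(x)$ for some $x$, some action $a$ and some $\eta>0$. Put $y=x+\eta(\mathbf 1-e_a)$. Then $v(y)-v(x)>\eta$, so

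$$\gamma=\frac{\eta}{v(y)-v(x)}\in(0,1).$$

Build a single-state MDP with this discount. Action $a$ terminates with reward $x_a$. Every other action $a'$ returns to the state with reward $x_{a'}-\gamma v(x)$. Both $x$ and $y$ are fixed points of $\mathcal T_\nu$, which contradicts condition 3.

**Monotonicity forces condition 1.** Choose non-atoms $0<t_0<t_1<t_2<1$ of $\nu$, and let $f(\rho)=(1-\rho/t_1)_+$. Let $g-\theta\rho$ be the line that agrees with $f$ at $t_0$ and $t_2$. Explicitly,

$$\theta=\frac{t_1-t_0}{t_1(t_2-t_0)}\in(0,1/t_1),\qquad g=\theta t_2\in(0,1).$$

Consider the extremal problems of Appendix A.1 for the two families of lines

$$\{0,\ 1-\rho/t_1,\ g-\rho/t_1\}\qquad\text{and}\qquad\{0,\ 1-\rho/t_1,\ g-\theta\rho\}.$$

They have the same actions, the same errors and the same $\mu^*$, and the second has coordinatewise larger action values. The maximum of the first family is $f$. The maximum of the second is $f+k$, where $k$ is a nonzero, nonnegative hat function with knots $t_0,t_1,t_2$. Monotonicity of $v$ and (6) give

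$$\int\mathcal Lk\,d\nu\ge0 .\tag{9}$$

Now let $k\ge0$ be any continuously differentiable function with compact support in $(0,1)$. Its piecewise linear interpolants on fine grids of non-atoms are nonnegative combinations of such hats. They converge uniformly to $k$, and their derivatives converge uniformly away from the knots. Hence (9) holds for this $k$ too.

Substitute $\rho=\beta/\sqrt{1+\beta^2}$ and put $\varphi(\beta)=\sqrt{1+\beta^2}\,k(\rho)$. Differentiation gives $\varphi'(\beta)=(\mathcal Lk)(\rho)$. Therefore

$$\mathbb E\big[\varphi'(\beta)\mathbf 1\{\beta<\infty\}\big]\ge0$$

for every nonnegative, continuously differentiable $\varphi$ with compact support in $(0,\infty)$. In other words, the law of $\beta$ on $(0,\infty)$ has a nonpositive distributional derivative. A distribution with this property is a nonincreasing function, which is condition 1. ∎

### B.2 Proof of Proposition 3

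Let $\mathcal T^\star$ be the Bellman optimality operator. The definitions of $B^\pm$ give

$$\mathcal T^\star q-\gamma\bar wB^-\le\mathcal T_\nu q\le\mathcal T^\star q+\gamma\bar wB^+ .$$

Along the iteration, $E_n=\|(q_n-Q^\star)_+\|_\infty$ therefore satisfies $E_{n+1}\le\gamma E_n+\gamma\bar wB^+$. This proves the upper bound. The same argument applied to $(Q^\star-q_n)_+$ proves the lower bound.

For sharpness, take one state in which every action is a self-loop, with reward vector $\mu$. The vector $q=\mu+\frac{\gamma}{1-\gamma}v(\mu)\mathbf 1$ is a fixed point, and

$$q-Q^\star=\frac{\gamma}{1-\gamma}\,b(\nu)\,\mathbf 1 .$$

Taking suprema over $(K,\mu,\Sigma)$ recovers both constants. ∎
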